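# The Worst Random Horizon with a Given Law: Epstein-Zin Utility Maximization for Small Sharpe Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies an Epstein-Zin agent who knows the distribution of her horizon, but not how the horizon depends on the market. The market is Black-Scholes with one nontraded Brownian motion, and the horizon can be any stopping time with the given law. Risk aversion $\gamma$ exceeds one, the elasticity of intertemporal substitution $\psi\ne1$ is at least $1/\gamma$, and the discount rate meets a well-posedness and a nondegeneracy condition. We study the worst-case gain from access to the stock as the Sharpe ratio $\lambda$ tends to zero. For every law we compute the coefficient of $\lambda^2$. It comes entirely from periods in which exit is impossible, and vanishes if there are none. The gain is always at least of order $\lambda^4$. For uniformly smooth hazard rates bounded away from zero, including the exponential law, it is exactly of this order, with an explicit constant.

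## 1 Introduction

In a Black-Scholes market with a small Sharpe ratio $\lambda$, an agent holds a stock position of order $\lambda$ and gains a fraction of order $\lambda^2$ of her wealth. A random horizon independent of the stock, as in Yaari [21] and Merton [18], changes neither fact. Aurand and Huang [1] show that the optimal portfolio can be very different when the horizon is a stopping time of the market filtration. Under Epstein-Zin preferences, they describe it through a backward stochastic differential equation (BSDE) driven by both traded and nontraded noise.

Their solution requires the exact rule that triggers the exit. An agent may well know the distribution of her exit time without knowing this rule. We therefore ask: *among all horizons with a given law, how bad is the worst one, and how much of the value of the stock market survives it?*

Earlier studies of market-dependent horizons [6, 15, 16] fix the joint law of the horizon and the prices. Recent extensions of Xing's Epstein-Zin analysis [20] concern unbounded coefficients [13] or an infinite horizon [3, 19]. Huang et al. [14] treat an imprecisely known exit distribution under a CVaR criterion. Closest to our question is distribution-constrained optimal stopping [4, 5], where a fixed reward is optimized over stopping times with a given law. Here the reward is recursive and is controlled by an opponent, who may also learn from the horizon and hedge it. To our knowledge, this problem has not been studied.

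Our first result (Theorem 3.1) gives the coefficient of $\lambda^2$ in the worst-case gain, for every law. At this order the agent invests only during *lock-up periods*, the gaps in the support of the law. She holds an explicit fraction of the Merton portfolio, which falls to zero before each date at which exit is possible but not certain.

Without lock-up periods this coefficient is zero. In contrast to the no-trade interval that ambiguity about returns produces in Dow and Werlang [9], the stock still has value. Our second result (Theorem 3.2) bounds the gain below by a multiple of $\lambda^4$ for every law, and shows that the constant is exact for regular hazard rates. For an exponential horizon, stock holdings of order $\lambda^3$ are asymptotically optimal. The exact coefficients in both theorems are the same whether or not the agent is told the exit rule.

For the lower bounds, we use the variational form of recursive utility [12] to control an endogenous weight placed on future states. For the upper bounds, we construct survival processes under which the BSDE is nearly solved, and realize them by Brownian stopping times with exactly the prescribed law. At fourth order both constructions use a reflected diffusion, as in the monotone follower problem [2]. The results are asymptotic: we do not solve the problem for a fixed $\lambda$.

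Section 2 sets up the model, Section 3 states the main results, and Section 4 gives two examples. The proofs are in the appendices.

## 2 Epstein-Zin Preferences on a Horizon with a Given Law

### 2.1 The Setup

Let $B=(W,\hat W)$ be a two-dimensional Brownian motion with augmented filtration $\mathbb F$. A *horizon* is an a.s. finite $\mathbb F$-stopping time. The interest rate $r$ is constant. We normalize the volatility to one, so that the stock follows $dS/S=(r+\lambda)dt+dW$ with $\lambda>0$.

A *strategy* is a progressively measurable pair $(\pi,c)$ with $c\ge0$ and $\pi^2+c+c^{1-1/\psi}$ locally integrable. Here $\pi$ is the proportion of wealth in the stock and $c$ is the consumption rate per unit of wealth:
$$dX=X\big[(r+\lambda\pi-c)dt+\pi\,dW\big],\qquad X_0=x>0.$$
With discount rate $\delta>0$ and $\theta=(1-\gamma)/(1-1/\psi)$, the aggregator is
$$f(C,V)=\delta\frac{C^{1-1/\psi}}{1-1/\psi}\big((1-\gamma)V\big)^{1-1/\theta}-\delta\theta V.$$

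**Assumption 1.** We have $\gamma>1$, $\psi\neq1$ and $\gamma\psi\ge1$. The constant $c_\infty:=\delta\psi+(1-\psi)r$ satisfies $c_\infty>0$ and $c_\infty\ne\delta^\psi$.

This covers the range $\gamma,\psi>1$ of [1], as well as time-separable utility ($\gamma\psi=1$). The condition $c_\infty>0$ makes the infinite-horizon problem without the stock well posed. The last condition excludes an agent who, without the stock, is indifferent to her horizon.

Consider the negative continuous adapted processes $V$ on $[0,\tau]$ such that $V_\tau=X_\tau^{1-\gamma}/(1-\gamma)$ and $V+\int_0^\cdot f(cX,V)dt$ is a local submartingale. In the spirit of [10], the utility of $(\pi,c)$ is the supremum of $V_0$ over these processes, with $\sup\emptyset=-\infty$. We write it as $\frac{x^{1-\gamma}}{1-\gamma}J(\tau;\pi,c)$, so the agent minimizes $J$.

**Remark 2.1.** For $\gamma,\psi>1$, this is the utility of [1] on the consumption streams admitted there. Let $Y$ be the class $D$ solution of the transformed BSDE in [1, Section 2], and let $Y'=e^{-\delta\theta t}(1-\gamma)V$ with $V$ as above. That BSDE has a decreasing generator. Hence $(Y-Y')^+$ is a submartingale of class $D$ that vanishes at $\tau$, and $Y\le Y'$.

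Set
$$n=\frac{\psi-1}{\gamma-1},\qquad \beta=1-\frac1\gamma,\qquad \kappa=\frac{\beta}{1+n},\qquad F(u)=\frac un\big(c_\infty-\delta^\psi u^n\big).$$
Then $1+n>0$, and $F$ is strictly concave with a unique positive zero $u_\infty\neq1$. Fix a compact interval $\mathcal K\subset(0,\infty)$ with $1$ and $u_\infty$ in its interior. In the variable $u=e^D$, the BSDE of [1, Section 3.2] reads
$$du=-h(u,\zeta)dt+\zeta\,dW+\hat\zeta\,d\hat W,\quad u_\tau=1,\qquad h(u,\zeta):=F(u)-\frac{\beta}{2u}(\lambda u+\zeta)^2.\tag{2.1}$$
We need a version of [1, Theorem 3.1] that is uniform in the horizon.

**Proposition 2.1.** *Under Assumption 1, there is $\lambda_0>0$ such that, for all $\lambda\le\lambda_0$ and all horizons $\tau$, (2.1) has a unique $\mathcal K$-valued solution. Moreover, $u_0=\min_{\pi,c}J(\tau;\pi,c)$, and the minimum is attained by*
$$\pi^*=(\lambda+\zeta/u)/\gamma,\qquad c^*=\delta^\psi u^n.$$

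The proof is in Appendix A.1.

### 2.2 The Benchmark without the Stock

Fix a probability measure $\mu$ on $(0,\infty)$, and let $\mathcal T_\mu$ be the set of horizons with law $\mu$. Write $m(t)=\mu((t,\infty))$ and $T_\mu=\sup\operatorname{supp}\mu\le\infty$. An agent who holds no stock and receives no advance news of her exit is led to the equation
$$m(t)(\bar u_t-1)=\int_t^{T_\mu}m(s)F(\bar u_s)\,ds,\qquad t<T_\mu.\tag{2.2}$$
Put $\bar u_t=1$ for $t\ge T_\mu$, and define
$$\bar c=\delta^\psi\bar u^n,\qquad \bar\Xi_t=e^{\int_0^tF'(\bar u_s)ds},\qquad \omega=m\bar\Xi,\qquad \varrho=\omega\bar u/\bar u_0.$$

**Lemma 2.1.** *Under Assumption 1, (2.2) has a unique solution with values between $1$ and $u_\infty$. It is bounded away from $1$ on compact subsets of $[0,T_\mu)$. The function $\omega$ decays exponentially, and $\int\omega\bar u\bar c\,dt+\int\bar\Xi\,d\mu=\bar u_0$.*

The proof is in Appendix A.2. The strategy $(0,\bar c)$ guarantees $J\le\bar u_0$ on all of $\mathcal T_\mu$ (Lemma B.1). Letting $\lambda\to0$ in Theorem 3.1 shows that no strategy without the stock has a better guarantee.

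## 3 The Worst-Case Problem

We measure the gain over the benchmark in units of log wealth:
$$\mathcal G(\tau;\pi,c)=\frac1{\gamma-1}\ln\frac{\bar u_0}{J(\tau;\pi,c)},\qquad \mathcal G^*(\tau)=\sup_{\pi,c}\mathcal G(\tau;\pi,c).$$
There are two worst-case values,
$$\underline{\mathcal G}(\lambda)=\sup_{\pi,c}\inf_{\tau\in\mathcal T_\mu}\mathcal G(\tau;\pi,c)\ \le\ \overline{\mathcal G}(\lambda)=\inf_{\tau\in\mathcal T_\mu}\mathcal G^*(\tau).$$
In the first, the agent knows only $\mu$. In the second, she knows the exit rule, as in [1]. All limits are taken as $\lambda\downarrow0$, with $\mu$ and the other parameters fixed.

### 3.1 The Second Order

For $t<T_\mu$, let $b(t)=\inf(\operatorname{supp}\mu\cap(t,\infty))$ be the next date at which exit is possible. Set
$$q_t=\begin{cases}1-\exp\big(-\int_t^{b(t)}\bar c_s\,ds\big),&b(t)<T_\mu,\\ 1,&b(t)=T_\mu,\end{cases}\qquad\quad \Theta_t=\frac{q_t}{q_t+\kappa(1-q_t)}.$$

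**Theorem 3.1.** *Suppose Assumption 1 holds. For every law $\mu$ on $(0,\infty)$,*
$$\lim\frac{\underline{\mathcal G}(\lambda)}{\lambda^2}=\lim\frac{\overline{\mathcal G}(\lambda)}{\lambda^2}=K_2:=\frac1{2\gamma}\int_0^{T_\mu}\varrho_t\Theta_t\,dt.$$
*In particular, $K_2=0$ if and only if $\operatorname{supp}\mu$ is an interval with left endpoint $0$.*

The proof is in Appendix B.3.

### 3.2 The Fourth Order

Let $\eta_tm(t)\,dt$ be the absolutely continuous part of $\mu$, and define
$$\nu^*_t=\eta_t\,|1-1/\bar u_t|,\qquad K_4:=\frac1{8\gamma\kappa}\int_0^{T_\mu}\frac{\varrho_t\,\bar c_t}{(\nu^*_t)^2}\,dt\in(0,\infty].$$

**Theorem 3.2.** *Suppose Assumption 1 holds.*

*(i) For every law $\mu$ on $(0,\infty)$, $\liminf\underline{\mathcal G}(\lambda)/\lambda^4\ge K_4$.*

*(ii) Suppose $m(t)=\exp(-\int_0^t\eta_s\,ds)$, where $\eta\in C^2([0,\infty))$, $\inf\eta>0$, and $\eta,\eta',\eta''$ are bounded. Then*
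$$\lim\frac{\underline{\mathcal G}(\lambda)}{\lambda^4}=\lim\frac{\overline{\mathcal G}(\lambda)}{\lambda^4}=K_4<\infty.$$

The proof is in Appendix B.4.

**Remark 3.1.** Exit multiplies the benchmark marginal utility of wealth by $1/\bar u_t\ne1$. If the agent's position is random at a possible exit date, an adverse horizon selects the states in which she leaves, at a first-order cost to her. This outweighs the second-order benefit of the stock. With a bounded hazard rate, only a few states can be selected at a time, and a small amount of risk remains worthwhile.

### 3.3 Nearly Worst Horizons

**Corollary 3.1.** *Suppose Assumption 1 holds. Let $\tau_\lambda\in\mathcal T_\mu$, with optimal portfolios $\pi^*$ as in Proposition 2.1.*

*(i) If $\mathcal G^*(\tau_\lambda)=\overline{\mathcal G}(\lambda)+o(\lambda^2)$, then $\mathbb E\int_0^{\tau_\lambda\wedge T}(\pi^*_t-\Theta_t\lambda/\gamma)^2dt=o(\lambda^2)$ for every $T<\infty$.*

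*(ii) If the $\tau_\lambda$ are stopping times of $\hat W$, then $\pi^*=\lambda/\gamma$ and $\liminf\mathcal G^*(\tau_\lambda)/\lambda^2\ge\frac1{2\gamma}\int\varrho\,dt$. This bound is the limit for some such family.*

*(iii) If the $\tau_\lambda$ are stopping times of $W$ and $\mu$ is not a point mass, then $\liminf\mathcal G^*(\tau_\lambda)>0$.*

The proof is in Appendix B.5. Unless $\mu$ is a point mass, $K_2<\frac1{2\gamma}\int\varrho\,dt$. Nearly worst horizons must then use both the traded and the nontraded noise.

## 4 Examples

### 4.1 Redemption Dates: A Horizon with Lock-Up Periods

Let the support of $\mu$ be $\{1,2,\dots\}$. Then $q_t$ is the fraction of current wealth that finances benchmark consumption until the next redemption date. A time-separable agent has $\kappa=1$ and $\Theta=q$. To leading order, she applies the Merton rule only to the money she will spend before that date. In general,
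$$\frac{\Theta_t}{1-\Theta_t}=\Big(1+\frac{\gamma\psi-1}{(\gamma-1)^2}\Big)\frac{q_t}{1-q_t}.$$
For a given $q_t$, a preference for early resolution of uncertainty ($\gamma\psi>1$) thus raises the stock position.

### 4.2 The Exponential Law: A Horizon without Lock-Up Periods

For constant $\eta$, the function $\bar u$ is constant and solves $F(\bar u)=\eta(\bar u-1)$. Also $\varrho_t=e^{-(\bar c+\eta/\bar u)t}$, so
$$\underline{\mathcal G}\sim\overline{\mathcal G}\sim\frac{\lambda^2}{2\gamma(\bar c+\eta/\bar u)}\cdot\frac{\bar c\,\lambda^2}{4\kappa(\nu^*)^2}.$$
The first factor is the leading-order gain under the worst horizon independent of the stock, from Corollary 3.1(ii). The second is the fraction that survives arbitrary dependence.

Take $\gamma=2$, $\psi=1.5$, $\delta=0.08$ and $r=0.05$, as in [1, Section 4.2], and let $\eta=0.2$. Then $\bar u\approx2.47$, and the fraction is about $1.9\lambda^2$. At the Sharpe ratio $0.07$ implied by the long-run variance in that example, this leading term is about $1\%$.

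Up to truncation and higher-order terms, the portfolio constructed in Appendix B.4 is
$$\pi_t=\frac\lambda\gamma\cdot\frac{\bar c\,R_t}{\kappa\nu^*}.$$
Here $R_t$ is the distance of $\pm\lambda W_t-\nu^*t$ above its running minimum, with the plus sign when $\bar u<1$. Since $R$ is of order $\lambda^2$, the position is of order $\lambda^3$.

## A Proofs for Section 2

Throughout the appendices, constants $C$ and $o(1)$ terms are uniform in $\tau$, and $C$ does not depend on $\lambda$.

### A.1 Proof of Proposition 2.1

Let $D=\ln u$ and $\mathcal Z=(Z,\hat Z)=(\zeta,\hat\zeta)/u$. Then (2.1) becomes $dD=-[H(\mathcal Z)+g(D)]dt+\mathcal Z\cdot dB$ with $D_\tau=0$, where
$$H(\mathcal Z)=\tfrac12|\mathcal Z|^2-\tfrac\beta2(\lambda+Z)^2,\qquad g(D)=e^{-D}F(e^D).$$
We have $g'<0$. The function $H$ is convex, and $\varepsilon|\mathcal Z|^2-C\lambda^2\le H\le\frac12|\mathcal Z|^2$ for some $\varepsilon>0$. Write $\ln\mathcal K=[d_-,d_+]$, so that $g(d_-)>0>g(d_+)$. Choose $\lambda_0$ with $C\lambda_0^2\le g(d_-)$.

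We use the following observation. Let $\Delta$ be a continuous semimartingale with finite-variation part $A$ and $\Delta_\tau\le0$. Then $\Delta\le0$ on $[0,\tau]$ in either of these cases:

(a) $dA\ge\varepsilon\,d\langle\Delta\rangle$ on $\{\Delta>0\}$;

(b) $\Delta$ is bounded above, and $dA\ge-C\,d\langle\Delta\rangle$ on $\{\Delta>0\}$.

Indeed, by Tanaka's formula, $(1-e^{-2\varepsilon\Delta})^+$ in case (a) and $(e^{2C\Delta}-1)^+$ in case (b) are bounded submartingales that vanish at $\tau$.

**Step 1: Existence.** By [7, Theorem 3.3], a BSDE with a stopping-time horizon and bounded terminal value has a bounded solution if its generator is a deterministic $C^1$ function of $(y,z)$ whose $y$-derivative lies in a compact subset of $(-\infty,0)$ and whose $z$-gradient is $O(1+|z|)$. Apply this after extending $g$ affinely outside $[d_-,d_+]$. Case (a) for $d_--D$ and case (b) for $D-d_+$ give $D\in[d_-,d_+]$. So $D$ solves the original equation.

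**Step 2: Comparison.** Let $D'$ be a continuous supersolution: $D'_\tau=0$ and $-dD'\ge[H(\mathcal Z')+g(D')]dt-\mathcal Z'\cdot dB$. Case (a) gives $D'\ge d_-$. Following the convexity technique of [8], take $\vartheta\in(0,1)$, a large constant $C_1$, and
$$\Delta=D-\vartheta D'-(1-\vartheta)C_1.$$
On $\{\Delta>0\}$ we have $\vartheta(D-D')>(1-\vartheta)(C_1-d_+)$. Hence $g(D)\le\vartheta g(D')$ there, for a choice of $C_1$ independent of $\vartheta$. By convexity,
$$H(\mathcal Z)-\vartheta H(\mathcal Z')\le\frac{|\mathcal Z-\vartheta\mathcal Z'|^2}{2(1-\vartheta)}.$$
Case (b) gives $\Delta\le0$. Letting $\vartheta\uparrow1$ yields $D\le D'$, which also proves uniqueness.

**Step 3: Optimality.** By Itô's formula, $V=X^{1-\gamma}y/(1-\gamma)$ enters the definition of $J$ exactly when $y>0$, $y_\tau=1$, and
$$-dy\ge\Big[F_c(y)-(\gamma-1)\big(\pi(\lambda y+\zeta^y)-\tfrac\gamma2\pi^2y\big)\Big]dt-\zeta^ydW-\hat\zeta^yd\hat W,\tag{A.1}$$
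where $F_c(y)=\delta\theta(c^{1-1/\psi}y^{1-1/\theta}-y)+(\gamma-1)(c-r)y$. We have $F_c(y)\ge F(y)$, with equality when $c=\delta^\psi y^n$. The minimum of the bracket over $(\pi,c)$ is $h(y,\zeta^y)$. So $\ln y$ is a supersolution and $y_0\ge u_0$. For $(\pi^*,c^*)$, the process $y=u$ satisfies (A.1). ∎

### A.2 Proof of Lemma 2.1

Suppose $u_\infty>1$; the other case is symmetric. Extend $F$ by constants outside $[1,u_\infty]$. For $T<T_\mu$, solve the Lipschitz equation
$$y_T(t)=\int_t^Tm\,F(1+y_T/m)\,ds.$$
Since $m$ is nonincreasing and $F=0$ above $u_\infty$, we have $0\le y_T\le(u_\infty-1)m$. Also $y_T(t)\le C(T-t)$, and $y_T$ increases with $T$. The limit $y$ therefore vanishes at $T_\mu$, and $\bar u=1+y/m$ solves (2.2). The function $y$ is nonincreasing, and it cannot vanish before $T_\mu$ because $F(1)>0$.

Using $F(u)-uF'(u)=\delta^\psi u^{1+n}$, we obtain from (2.2)
$$d(\omega\bar u)=-\omega\bar u\bar c\,dt-\bar\Xi\,d\mu,\qquad d(\bar\Xi\bar u)=-\bar\Xi\bar u\bar c\,dt+\bar\Xi(\bar u-1)\frac{d\mu}{m(t-)}.\tag{A.2}$$
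The first identity gives the decay of $\omega$ and the integral formula. If $\bar u'$ is another solution, concavity of $F$ makes $\omega(\bar u'-\bar u)$ nondecreasing, and its limit at $T_\mu$ is zero. So $\bar u'\le\bar u$, and uniqueness follows by symmetry. ∎

## B Proofs for Section 3

Write
$$Q=-F''(\bar u)=(1+n)\bar c/\bar u,\qquad \mathcal B(v,y)=F(v)+F'(v)(y-v)-F(y)\ge0.$$
For a strategy with $c>0$, define $v$ by $c=\delta^\psi v^n$, and define the weight $\Xi$ by
$$\frac{d\Xi}{\Xi}=\Big[F'(v)-(\gamma-1)\big(\lambda\pi-\tfrac\gamma2\pi^2\big)\Big]dt-(\gamma-1)\pi\,dW,\qquad\Xi_0=1.\tag{B.1}$$
The *defect* of a positive Itô process $dy=-k\,dt+\zeta^ydW+\hat\zeta^yd\hat W$ is $\mathsf e^y=k-h(y,\zeta^y)$. By Itô's formula, up to the differential of a local martingale,
$$d(\Xi y)+\Xi vc\,dt=\Xi\Big[\mathcal B(v,y)+\tfrac{\gamma(\gamma-1)}2\,y\Big(\pi-\frac{\lambda+\zeta^y/y}\gamma\Big)^2-\mathsf e^y\Big]dt.\tag{B.2}$$

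### B.1 Strategies That Work for Every Horizon

**Lemma B.1.** *For each small $\lambda$, let $N=\int_0^\cdot\alpha\,dt+\int_0^\cdot\varphi\,dW$ be adapted to $W$. Suppose that $N,\alpha,\varphi$ are bounded by constants tending to zero, that $\alpha,\varphi$ vanish after a fixed time, and that $N_t(\bar u_t-1)\ge0$ for $t\in\operatorname{supp}\mu$. Then, for small $\lambda$, there is a strategy with*
$$\pi=-\frac{\varphi}{(\gamma-1)(1+N)},\qquad\Xi=\bar\Xi(1+N).$$
*For every $\tau\in\mathcal T_\mu$, the number $\mathcal J=\mathbb E[\int_0^\tau\Xi vc\,dt+\Xi_\tau]$ satisfies*
$$J(\tau;\pi,c)\le\mathcal J=u_0+\mathbb E\int_0^\tau\Xi\Big[\mathcal B(v,u)+\tfrac{\gamma(\gamma-1)}2u(\pi-\pi^*)^2\Big]dt,\tag{B.3}$$
$$\mathcal J-\bar u_0\le\mathbb E\int_0^\tau\bar\Xi\Big[\lambda\bar u\varphi+(1+o(1))\Big(\frac{\bar u\varphi^2}{2\beta}+\frac{\alpha^2}{2Q}\Big)\Big]dt+\mathbb E\int_{(0,\tau]}\bar\Xi N(\bar u-1)\frac{d\mu}{m(t-)}.\tag{B.4}$$

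*Proof.* Define $v$, and hence $c$, by
$$F'(v)-F'(\bar u)=\Delta:=\frac{\alpha-\lambda\varphi}{1+N}-\frac{\varphi^2}{2\beta(1+N)^2}.$$
Then (B.1) gives $\Xi=\bar\Xi(1+N)$, and $\mathcal J<\infty$ by Lemma 2.1.

The process $y_t=\Xi_t^{-1}\mathbb E_t[\int_t^\tau\Xi vc\,ds+\Xi_\tau]$ makes the bracket in (B.2) vanish. It therefore satisfies (A.1) with equality, but with $F(v)+F'(v)(y-v)$ in place of $F_c(y)$. Since $\gamma\psi\ge1$, the function $F_c$ is concave. It is tangent to $F$ at $v$, so it lies below this line. Thus $y$ satisfies (A.1), and $J\le\mathcal J$. For the equality in (B.3), integrate (B.2) with $y=u$ up to $\tau\wedge T$ and use $\omega_T\to0$.

Next, $vc=F(v)-vF'(v)=\bar u\bar c-\bar u\Delta+(1+o(1))\Delta^2/(2Q)$. Hence
$$(1+N)vc=\bar u\bar c+\bar u(\bar cN-\alpha)+\lambda\bar u\varphi+(1+o(1))\Big(\frac{\bar u\varphi^2}{2\beta}+\frac{\alpha^2}{2Q}\Big).$$
By Lemma 2.1, the terms of order zero contribute $\bar u_0$ to $\mathcal J$. The product rule for $\bar\Xi\bar uN$, with (A.2), gives
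$$\mathbb E\Big[\int_0^\tau\bar\Xi\bar u(\bar cN-\alpha)dt+\bar\Xi_\tau N_\tau\Big]=\mathbb E\int_{(0,\tau]}\bar\Xi N(\bar u-1)\frac{d\mu}{m(t-)}-\mathbb E\big[\bar\Xi_\tau N_\tau(\bar u_\tau-1)\big].$$
The last expectation is nonnegative, which proves (B.4). ∎

Taking $N=0$ gives, for every $\tau\in\mathcal T_\mu$,
$$\bar u_0-u_0=\mathbb E\int_0^\tau\bar\Xi\Big[\mathcal B(\bar u,u)+\tfrac{\gamma(\gamma-1)}2u(\pi^*)^2\Big]dt.\tag{B.5}$$

### B.2 From Survival Processes to Stopping Times

Let $\Xi^*$ be the weight of $(\pi^*,c^*)$, for which $v=u$.

**Lemma B.2.** *There are $j>1$ and $c_0>0$, independent of $\lambda\le\lambda_0$ and $\tau$, such that $\|e^{c_0\varsigma}\Xi^*_\varsigma\|_{L^j}\le C$ for all stopping times $\varsigma\le\tau$. If $\varsigma$ is bounded and $y$ is a bounded positive Itô process on $[0,\varsigma]$ with bounded defect, then*
$$y_0-u_0\le\mathbb E\Big[\int_0^\varsigma\Xi^*\mathsf e^y\,dt+\Xi^*_\varsigma(y_\varsigma-u_\varsigma)\Big].\tag{B.6}$$

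*Proof.* In the notation of Appendix A.1,
$$d(\Xi^*u)=\Xi^*u\,\big(-c^*dt+\nabla H(\mathcal Z)\cdot dB\big),\qquad H(\mathcal Z)-\nabla H(\mathcal Z)\cdot\mathcal Z\le-\frac{|\mathcal Z|^2}{2\gamma}.$$
For $1<j<2$ and $0<\varepsilon<1$, the relative drift of $(\Xi^*u)^ju^{-\varepsilon}$ is therefore at most
$$-c^*+C\varepsilon-\tfrac\varepsilon2\big(\tfrac1\gamma-\varepsilon\big)|\mathcal Z|^2+C(j-1)(1+|\mathcal Z|^2).$$
Since $c^*$ is bounded away from zero, we can choose first $\varepsilon$ and then $j$ so that this is at most a negative constant $-jc_0$. Optional stopping gives the moment bound. For (B.6), subtract (B.2) for $u$ from (B.2) for $y$, drop the nonnegative terms, and use the moment bound to remove the localization. ∎

Let $t_0=\lambda^5$, and let $\mathsf V$ be a uniform variable independent of $W$. A *survival model* consists of processes $(G,w,k,\zeta^w)$ on $[t_0,\infty)$, adapted to the filtration generated by $\mathsf V$ and $W-W_{t_0}$, such that:

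1. $G\ge0$ is càdlàg and nonincreasing, with $G_{t_0}=m(t_0)$ and $\mathbb EG_t=m(t)$.
2. $w$ is càdlàg and $\mathcal K$-valued, $\mathbb Ew_{t_0}=\bar u_{t_0}$, and $k,\zeta^w$ are bounded.
3. $d[G(w-1)]=G\,dA$, where $A_t=\int_{t_0}^t(-k\,ds+\zeta^wdW)$.

Here $G$ will be the conditional survival probability, and $w$ a proxy for $u$ before exit. The defect of the model is $\mathsf e=k-h(w,\zeta^w)$.

**Lemma B.3.** *Let $d\in\{2,4\}$. Suppose that for each small $\lambda$ there is a survival model, and that $\sup_t\mathbb E[G_t|\mathsf e_t|^p]=O(\lambda^{dp})$ for every $p\ge1$. Then there are $\tau_\lambda\in\mathcal T_\mu$ for which*
$$\bar u_0-u_0\le\int_{t_0}^\infty\bar\Xi_t\,\mathbb E[G_t\mathsf e_t]\,dt+o(\lambda^d).$$

*Proof.* **Step 1: A stopping time with law $\mu$.** Fix $\lambda$ and a mesh $\ell<t_0/2$, and set $t_i=t_0+i\ell$. By [11], every law on $(0,\infty)$ is that of a Brownian stopping time. Take a stopping time $\tau_0$ of $\hat W$ with law $\mu$, and put $\tau=\tau_0$ on $\{\tau_0\le t_0\}$.

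Now condition on $\{\tau_0>t_0\}$. The law of $\hat W_{t_0}$ remains atomless, so we can extract from it independent uniform variables $\mathsf V$ and $\mathsf U_0$. For $i\ge1$, obtain a uniform variable $\mathsf U_i$ from $\hat W_{t_i}-\hat W_{t_{i-1}}$. Primes will denote the survival model driven by $\mathsf V$ and the delayed Brownian motion $W_{t-2\ell}-W_{t_0-2\ell}$.

If exit has not occurred by $t_i$, let it occur at the first $t\in(t_i,t_{i+1}]$ with $G'_t\le\mathsf U_iG'_{t_i}$, if there is one. Then $\tau$ is a stopping time, and
$$\mathbb P(\tau>t\mid\tau_0>t_0,\mathsf V,W)=G'_t/m(t_0).$$
Hence $\tau\in\mathcal T_\mu$, and $\mathbb E[\Phi(\mathsf e'_t)1_{\{t<\tau\}}]=\mathbb E[G_t\Phi(\mathsf e_t)]$ for every locally bounded Borel $\Phi$.

**Step 2: An approximate solution.** On $\{\tau_0>t_0\}$, put
$$\hat w_t=1+(w'_t-1)1_{\{t<\tau\}},\qquad M_t=\hat w_t-A'_{t\wedge\tau}.$$
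For $i\ge1$, the event $\{\tau>t_i\}$ and the primed model up to $t_{i+1}$ are $\mathcal F_{t_{i-1}}$-measurable. On that event, the increments of $\hat w$ and of $A'_{\cdot\wedge\tau}$ over $(t_i,t_{i+1}]$ both have conditional mean $(G'_{t_i})^{-1}\int_{t_i}^{t_{i+1}}G'dA'$. This follows from property 3 for the first, and from integration by parts for the second.

Thus $M_{t_{i+1}}-M_{t_i}$ is a conditionally centered function of $\mathcal F_{t_{i-1}}$ and $\mathsf U_i$. It is therefore a stochastic integral against $\hat W$ over $[t_{i-1},t_i]$. On $\{\tau_0>t_0\}$, define
$$y_t=w_{t_0}+A_t+\sum_{i\ge1}\mathbb E_t[M_{t_{i+1}}-M_{t_i}],\qquad t\ge t_0.$$
Its defect is $k-h(y,\zeta^w)$. For $t\le t_0$, set $y_t=\mathbb E_t[1+(w_{t_0}-1)1_{\{\tau_0>t_0\}}]$. This initial piece is a $\mathcal K$-valued martingale of $\hat W$, its defect is bounded by $C$, and $y_0=\bar u_0+O(t_0)$ by (2.2).

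For $t\in[t_{i-1},t_i]$ with $t\le\tau$, we have on $\{\tau_0>t_0\}$
$$\big|y_t-\mathbb E_t[\hat w_{t_{i+1}}]\big|\le\sup_{t\le s\le t+2\ell}|A_t-A'_s|+|w_{t_0}-M_{t_1}|.\tag{B.7}$$
As $\ell\to0$, the delayed Brownian motion converges to $W-W_{t_0}$ and has the same law. By Lusin's theorem, every Borel functional of the primed model converges in probability to its unprimed version. The right side of (B.7) therefore tends to zero in probability, locally uniformly in $t$.

The process $\mathbb E_t[\hat w_{t_{i+1}}]$ lies in $\mathcal K$ and equals $1$ at $t=\tau$. For fixed $t$, its distance from $w_t$ on $\{t<\tau\}$ tends to zero in $L^1$, by right-continuity of $w$ and $m$.

Let $\varsigma$ be the minimum of $\tau\wedge T$ and the exit time of $y$ from a fixed compact neighborhood of $\mathcal K$ in $(0,\infty)$. As $\ell\to0$, we have shown that:

- $\mathbb P(\varsigma<\tau\wedge T)\to0$;
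- $(y_\tau-1)1_{\{\tau\le T\}}\to0$ in probability;
- $(\mathsf e^y_t-\mathsf e'_t)1_{\{t<\varsigma\}}\to0$ boundedly in probability for each $t>t_0$.

Apply (B.6), Hölder's inequality and the moment bound of Lemma B.2. Taking $T$ large and then $\ell$ small gives a horizon $\tau=\tau_\lambda$ with
$$\bar u_0-u_0\le\int_{t_0}^\infty\mathbb E\big[\Xi^*_t\mathsf e'_t1_{\{t<\tau\}}\big]dt+C\lambda^5.\tag{B.8}$$

**Step 3: Replacing $\Xi^*$ by $\bar\Xi$.** By Hölder's inequality, (B.8) gives $\bar u_0-u_0=O(\lambda^d)$. Then (B.5) shows that $\mathbb E\int_0^{t\wedge\tau}[(u-\bar u)^2+(\pi^*)^2]ds\to0$ for each $t$. By (B.1), $(\Xi_t^*-\bar\Xi_t)1_{\{t<\tau\}}\to0$ in probability.

For $1<j_1<j$, Lemma B.2 upgrades this to convergence in $L^{j_1}$. It also bounds the $L^{j_1}$ norm of $\Xi_t^*1_{\{t<\tau\}}$, and hence that of $\bar\Xi_t1_{\{t<\tau\}}$, by $Ce^{-c_0t}$. By dominated convergence and Hölder's inequality, replacing $\Xi^*$ by $\bar\Xi$ in (B.8) costs $o(\lambda^d)$. ∎

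### B.3 Proof of Theorem 3.1

Put $z=-\omega\bar u(1-\Theta)$. When $b(t)<T_\mu$, let $I_t=\int_t^{b(t)}Q_s/\omega_s\,ds$. By (A.2), the function $\Gamma=\omega\bar uI$ solves $\dot\Gamma=-\bar c(\Gamma+1+n)$ on a gap of the support and vanishes at its right end. Hence $\Gamma=(1+n)q/(1-q)$, which gives
$$Iz=-\beta\Theta,\qquad Iz^2=\beta\omega\bar u\,\Theta(1-\Theta).\tag{B.9}$$

**Step 1: The lower bound.** Select finitely many components $(a,b)$ of $(0,T_\mu)\setminus\operatorname{supp}\mu$. On a selected component with $b<T_\mu$, set $N=\lambda I\xi$, where $\xi_t=\int_a^tz\,dW$ is stopped when it reaches $\pm\lambda^{-1/2}$. If $b=T_\mu$, set $N=-\lambda\beta(W-W_a)$, with $W-W_a$ stopped in the same way, and keep $N$ constant after $T_\mu$. Elsewhere set $N=0$.

Then $N(\bar u-1)=0$ on $\operatorname{supp}\mu$, so Lemma B.1 applies and the last term in (B.4) vanishes. Until the stopping, $\varphi=-\lambda\beta\Theta$. Also $\alpha=-\lambda Q\xi/\omega$ if $b<T_\mu$, and $\alpha=0$ if $b=T_\mu$.

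For $t\in(a,b)$, the event $\{\tau>t\}$ a.s. equals $\{\tau>a\}$, which is independent of the increments of $W$ after $a$. By Fubini's theorem and (B.9), the component contributes to (B.4)
$$\lambda^2\beta\int_a^b\omega\bar u\Big[-\Theta+\tfrac12\Theta^2+\tfrac12\Theta(1-\Theta)\Big]dt+o(\lambda^2)=-\frac{\beta\lambda^2}2\int_a^b\omega\bar u\,\Theta\,dt+o(\lambda^2).$$
Since $\Theta=0$ a.e. on the support, exhausting the components gives $\liminf\underline{\mathcal G}/\lambda^2\ge K_2$.

**Step 2: The upper bound.** Fix $T>0$ with $b(T)<T_\mu$, and a small $\varepsilon>0$. If there is no such $T$, then $\mu$ is a point mass and all sums below are empty. Partition $(\varepsilon,T]$ into intervals $(s_{i-1},s_i]$ of length at most $\varepsilon$, and put $b_i=b(s_i)+\varepsilon<T_\mu$. With $k_0=F(\bar u)-F'(\bar u)(\bar u-1)$, define
$$\phi_i(t)=\frac{\mu((s_i,t\wedge b_i])}{\mu((s_i,b_i])}\cdot\frac{m(t\vee b_i)}{m(b_i)},\qquad \Psi_i(t)=\int_t^\infty\bar\Xi k_0\phi_i\,ds-\bar\Xi_t\phi_i(t)(\bar u_t-1).$$
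Equation (2.2) gives $\omega_t(\bar u_t-1)=\int_t^\infty\omega k_0\,ds$, so $\Psi_i=0$ on $[b_i,\infty)$. On $[0,b(s_i))$, the function $\Psi_i$ is constant and equals $\bar\Xi_{b_i}(\bar u_{b_i}-1)+O(\varepsilon)$. By Lemma 2.1, $\Psi_i/\Psi_i(0)$ is therefore bounded uniformly in $i$ and small $\varepsilon$.

Let $\xi^i_t=\Psi_i(0)^{-1}\int_0^tz1_{(s_{i-1},s_i]}dW$, stopped when it reaches $\pm\lambda^{-1/2}$. Define
$$G=m+\lambda\sum_i\xi^i\phi_i,\qquad w=\bar u+\frac{\lambda}{\bar\Xi G}\sum_i\xi^i\Psi_i,$$
with $w=\bar u$ wherever all $\Psi_i$ vanish. For fixed $\varepsilon$, we have $|d\phi_i|\le C\,d\mu$ and $\phi_i\le Cm$, and $\xi^i$ is constant wherever $\phi_i\ne0$. So, for small $\lambda$, $G$ is nonincreasing, $\mathbb EG=m$, $G=m(1+O(\lambda^{1/2}))$, and $w-\bar u=O(\lambda^{1/2})$. Moreover,
$$\bar\Xi G(w-1)=\omega(\bar u-1)+\lambda\sum_i\xi^i\int_\cdot^\infty\bar\Xi k_0\phi_i\,ds.$$
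Differentiating shows that this is a survival model with
$$k=F(\bar u)+F'(\bar u)(w-\bar u),\qquad\zeta^w=\lambda\tilde z/(\bar\Xi G),$$
where $\tilde z=z$ on $(s_{i-1},s_i]$ until $\xi^i$ is stopped, and $\tilde z=0$ otherwise. Its defect is
$$\mathsf e=\mathcal B(\bar u,w)+\frac\beta{2w}(\lambda w+\zeta^w)^2\le C\lambda^2\Big(1+\sum_i(\xi^i)^2\Big).$$
Lemma B.3 with $d=2$ gives horizons for which $\limsup(\bar u_0-u_0)/\lambda^2$ is at most
$$\frac12\sum_i\int_{s_{i-1}}^{s_i}z_s^2\Big[\int_s^{b(s_i)}\frac{Q_t}{\omega_t}dt+O(\varepsilon)\Big]ds+\int_0^{T_\mu}\frac\beta{2\omega\bar u}\big(\omega\bar u+z1_{(\varepsilon,T]}\big)^2dt.$$
Let $\varepsilon\to0$, using the right-continuity of $b$. Then let $[0,T]$ exhaust $\{t:b(t)<T_\mu\}$. By (B.9), the bound tends to
$$\frac\beta2\int\omega\bar u\big[\Theta(1-\Theta)+\Theta^2\big]dt=(\gamma-1)\bar u_0K_2.$$
Thus $\limsup\overline{\mathcal G}/\lambda^2\le K_2$. The last assertion of the theorem holds because $\Theta>0$ on every gap. ∎

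### B.4 Proof of Theorem 3.2

Let $\iota=\operatorname{sgn}(u_\infty-1)$, which is the sign of $\bar u-1$. Fix a smooth $\chi\ge0$ on $[0,\infty)$, bounded with bounded derivatives, such that $\chi(y)=y$ on $[0,1]$ and $\int_0^\infty\chi(y)e^{-y}dy=1$.

**Step 1: Proof of (i).** Take a nonnegative $a\in C_c^\infty((0,T_\mu))$, and a smooth $\nu$ with values in a compact subset of $(0,\infty)$. Define
$$R_t=\sup_{s\le t}\Big[-\iota\lambda(W_t-W_s)-\int_s^t\nu\Big],\qquad N=\iota\,a\,\lambda^2\chi(R/\lambda)^2.$$
The process $R$ is reflected at zero. Since $\chi(0)=0$, the reflection contributes nothing to $dN$, and Lemma B.1 applies. On $\{R\le\lambda\}$,
$$N=\iota aR^2,\qquad\varphi=-2\lambda aR,\qquad\alpha=\iota\big[a(\lambda^2-2\nu R)+\dot aR^2\big].$$

By Brownian scaling, $R_t/\lambda^2$ is stochastically dominated by an exponential variable of rate $2\inf\nu$. In particular, the event $\{R_t>\lambda\}$ is negligible to every polynomial order. For $t>0$, the variable $2\nu_tR_t/\lambda^2$ converges in law, with all moments, to a standard exponential variable.

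With probability tending to one, $R_t$ equals the same supremum taken over $s\in[t-\lambda,t]$, which is independent of $\{\tau>t-\lambda\}$. That event differs from $\{\tau\ge t\}$ with probability $\mu((t-\lambda,t))\to0$. So $R_t/\lambda^2$ and $\{\tau\ge t\}$ are asymptotically independent, uniformly over $\mathcal T_\mu$. Dominated convergence in (B.4) now gives
$$(\gamma-1)\bar u_0\liminf\frac{\underline{\mathcal G}}{\lambda^4}\ge\int\omega\Big(\frac{a\bar u}\nu-\frac{a^2}{2Q}\Big)dt-\int\bar\Xi\,\frac{a|\bar u-1|}{2\nu^2}\,d\mu.\tag{B.10}$$

By bounded $(dt+\mu)$-a.e. approximation, (B.10) extends to bounded Borel $a\ge0$ vanishing after some $T<T_\mu$, and to Borel $\nu$ with values in a compact subset of $(0,\infty)$. Let $\nu$ be $\nu^*$ truncated to $[\varepsilon,1/\varepsilon]$, and take
$$a=Q\Big(\frac{\bar u}\nu-\frac{\eta|\bar u-1|}{2\nu^2}\Big)^+1_{[0,T]},$$
redefined as zero on a Lebesgue-null set carrying the singular part of $\mu$. The right side of (B.10) becomes $\int\omega a^2/(2Q)\,dt$. As $\varepsilon\to0$ and $T\uparrow T_\mu$, Fatou's lemma bounds its lower limit below by
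$$\int_0^{T_\mu}\frac{\omega Q\bar u^4}{8\eta^2(\bar u-1)^2}\,dt=(\gamma-1)\bar u_0K_4.\tag{B.11}$$

**Step 2: A survival process for (ii).** Now $\dot{\bar u}=\eta(\bar u-1)-F(\bar u)$ is bounded. If $\bar u_t$ is close to $1$, then $|F(\bar u)|\ge|F(1)|/2$ on an interval of fixed length after $t$. Since $\eta$ is bounded and $F(\bar u)$ has one sign, (2.2) gives $\inf_t|\bar u_t-1|>0$. In particular, $K_4<\infty$.

Let $\chi_\lambda(y)=y$ for $y\le1/\lambda$, and $\chi_\lambda(y)=1/\lambda+\chi(y-1/\lambda)$ otherwise. Then $\int_0^\infty\chi_\lambda(y)e^{-y}dy=1$. Define
$$s_t=\frac{\lambda^2\bar u_t^2}{2\eta_t(\bar u_t-1)},\qquad\Sigma(t,y)=\frac{2\eta_t(\bar u_t-1-s_t)}{s_t}+2\Big(\frac{\dot s_t}{s_t}+F'(\bar u_t)\Big)\chi_\lambda(y).$$
For small $\lambda$, the function $\Sigma$ is positive and uniformly of order $\lambda^{-2}$. Let $Y\ge0$ solve the reflected equation
$$dY=\big[\tfrac12(\Sigma_y-\Sigma)-\eta\big]dt-\iota\sqrt\Sigma\,dW+dL,\qquad Y_{t_0}=-\ln\mathsf V,$$
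where $L$ increases only when $Y=0$. Set
$$G_t=m(t_0)\exp\Big(-\int_{t_0}^t\frac{2\eta}{\Sigma(\cdot,0)}\,dL\Big).$$
We claim that
$$\mathbb E[G_t\Phi(Y_t)]=m(t)\int_0^\infty\Phi(y)e^{-y}dy,\qquad t\ge t_0.\tag{B.12}$$

Let $\mathcal L$ be the generator of $Y$. Fix $T$, and take $\Phi\in C_c^\infty([0,\infty))$ with $\frac12\Sigma(T,0)\Phi'(0)=\eta_T\Phi(0)$. A uniformly parabolic equation with bounded Lipschitz coefficients and a compatible Robin condition has a classical solution with bounded derivatives [17, Theorem IV.5.3]. So we can solve
$$g_t+\mathcal Lg=0,\qquad\tfrac12\Sigma g_y=\eta g\ \text{ at }y=0,\qquad g(T,\cdot)=\Phi.$$
By Itô's formula, $G_tg(t,Y_t)$ is a martingale. Also,
$$(\mathcal Lg+\eta g)e^{-y}=\partial_y\big[(\tfrac12\Sigma g_y-\eta g)e^{-y}\big],$$
so $m(t)\int g(t,y)e^{-y}dy$ is constant in $t$. This constant equals the mean of the martingale at $t_0$, which proves (B.12) at time $T$ for these $\Phi$. They are dense in $C_0([0,\infty))$, so the claim follows. In particular, $\mathbb EG=m$.

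**Step 3: The defect.** Put $w=\bar u+s(\chi_\lambda(Y)-1)$. Then $w-\bar u=O(\lambda)$ and $\mathbb Ew_{t_0}=\bar u_{t_0}$. At $Y=0$ we have $(w-1)\,2\eta/\Sigma=s$, so the $dL$ terms in $d[G(w-1)]$ cancel. We thus have a survival model in which $-k$ and $\zeta^w$ are the drift and the volatility of $w$.

On $\{Y\le1/\lambda\}$, the drift of $Y$ equals $-(\dot s/s+F'(\bar u))(Y-1)-\eta(\bar u-1)/s$. It follows that, on this event,
$$k=F(\bar u)+F'(\bar u)(w-\bar u),\qquad\zeta^w=-|s|\sqrt\Sigma=-\lambda\bar u+O(\lambda^3(1+Y)).$$
Consequently,
$$\mathsf e=\mathcal B(\bar u,w)+\frac\beta{2w}(\lambda w+\zeta^w)^2=\tfrac12Qs^2(Y-1)^2+O(\lambda^6(1+Y)^3).$$
On $\{Y>1/\lambda\}$ we have $\mathsf e=O(1)$, and by (B.12) this event has $G$-weighted probability at most $e^{-1/\lambda}$.

Lemma B.3 therefore applies with $d=4$. Using (B.12) and (B.11), it gives horizons with
$$\bar u_0-u_0\le\frac12\int_0^\infty\omega Qs^2dt+o(\lambda^4)=(\gamma-1)\bar u_0K_4\lambda^4+o(\lambda^4).$$
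Together with (i), this proves (ii). ∎

### B.5 Proof of Corollary 3.1

(i) Take the strategy from Step 1 of Appendix B.3, built on a finite union $U$ of gaps. It satisfies $\pi/\lambda\to\Theta1_U/\gamma$ in $L^2(dt\otimes d\mathbb P)$. By that step, the hypothesis and Theorem 3.1,
$$\limsup\frac{\mathcal J-u_0}{\lambda^2}\le\frac\beta2\int_{U^c}\omega\bar u\,\Theta\,dt.$$
By (B.3), a constant depending on $T$, but not on $U$, times this bound dominates $\limsup\lambda^{-2}\mathbb E\int_0^{\tau_\lambda\wedge T}(\pi-\pi^*)^2dt$. Now let $U$ exhaust the gaps.

(ii) Solving (2.1) in the filtration of $\hat W$ and using uniqueness gives $\zeta=0$. The bracket in (B.5) is then
$$\mathcal B(\bar u,u)+\tfrac\beta2\lambda^2u\ge\tfrac\beta2\lambda^2\bar u-C\lambda^4,$$
which proves the bound. For equality, apply Lemma B.3 to the survival model $(m,\bar u,F(\bar u),0)$. The resulting horizons use only $\hat W$.

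(iii) In the same way, $\hat\zeta=0$. By (B.5), $\mathcal G^*\ge0$. Suppose $\mathcal G^*(\tau_\lambda)\to0$ along a sequence. Then $u_0\to\bar u_0$, and (B.5) gives $\mathbb E\int_0^{\tau_\lambda\wedge T}\zeta^2dt\to0$ for each $T$.

Let $y$ solve $\dot y=-F(y)$ with $y_0=\bar u_0$. By Gronwall's inequality, $\sup_{t\le\tau_\lambda\wedge T}|u_t-y_t|\to0$ in probability. Since $u_{\tau_\lambda}=1$, we get $y_t=1$ for $\mu$-a.e. $t$. As $F(1)\ne0$, the function $y$ takes the value $1$ at most once. Hence $\mu$ is a point mass, a contradiction. ∎
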